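# The Reach of Graduated Nonconvex Regularization for Sparse Model Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

Graduated non-convexification attacks an $l_0$ regularization problem through a sequence of warm-started local minimizations with changing penalties. We ask whether some sequence of penalties, even one chosen with knowledge of the answer, always leads to a global minimizer. Suppose that the penalties are Lipschitz, weakly convex and symmetric under permutations and sign changes, that each stage follows steepest descent, and that the initial loss minimizer has distinct nonzero magnitudes. We determine exactly which points can be reached. For full rank least squares in $n\ge2$ variables, the worst-case approximation factor of the best sequence is exactly $n-1$, and for $n\ge3$ all sequences fail on an open set of problems. In contrast, one data-independent sequence of nonsymmetric, nonmonotone separable penalties finds an $\varepsilon$-minimizer in a given box for every convex loss with given derivative bounds.

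## Keywords

Sparse Model Estimation, $l_0$ Regularization, Graduated Non-Convexification, Reachable Set

## 1. Introduction

Penalizing an empirical loss by the number of selected variables gives estimators with strong risk bounds [1]. The resulting $l_0$ regularization problem is NP-hard and is also hard to approximate, see, e.g., [2] [3]. A conditional hardness result for sparse least squares in terms of the condition number appears in [4]. In practice the count is replaced by a continuous penalty, such as SCAD [5] or MCP [6], and a local minimizer is computed.

Graduated non-convexification, introduced in [7], tries to steer this computation by changing the penalty in stages. In [8], Coleman and Li redesign the family of [7] with the aim of tracking a global minimizer of the $l_0$ problem. They insert an $l_1$ segment and a quadratic spline, across which the slope first halves and then quadruples. Their construction shows how much freedom the designer has, since the penalties need not even be concave in the magnitude. Other families are used in [9] [10]. Guarantees for particular continuation methods hold under structural conditions on the problem, see, e.g., [11] [12].

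Less is known about what no design can achieve. Complexity results do not settle this, because a family may be very long or may encode the solution. The closest result is in [13], which gives a design matrix on which each separable penalty that is even and nondecreasing in the magnitudes has local minimizers with poor prediction risk. Under further conditions, local descent from a random point finds them. That penalty may differ between coordinates, but its shape is fixed before the response is seen and it does not change during the descent. In [14], barriers are established for convex penalties on Gaussian designs.

Here we ask whether a suitable family exists at all, when it may be chosen after the data and the solution are known. For symmetric, weakly convex penalties and steepest descent from a generic loss minimizer, we describe the reachable set exactly by a finite directed graph. We then find the worst-case approximation factor of the best family in $n\ge2$ variables. It is $n$ for strongly convex losses and $n-1$ for full rank least squares. For full rank least squares with columns of equal norm, it lies between $n/2-1$ and $n/2$. The lower bounds need no complexity assumption and allow nonseparable penalties. Finally, we show that without symmetry and monotonicity, a single family works to any prescribed accuracy on a box, for all convex losses with given derivative bounds.

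Several ingredients are classical. The reflection argument by which a symmetric function respects the order of coordinates is familiar from [15]-[17], and matrices whose flows preserve a cone are studied in [18]. The last construction combines the low temperature analysis of simulated annealing [19] [20] with the counting argument for universal traversal sequences [21]. A different derandomization of annealing is given in [22].

## 2. Points Reachable by Graduation

Given a loss $f$ and a parameter $\mu>0$, the $l_0$ regularization problem is

$$\min_{x\in\mathbb R^n}\ p(x)=f(x)+\mu\sum_{i=1}^n\Lambda(x_i),\tag{2.1}$$

where $\Lambda(0)=0$ and $\Lambda(z)=1$ otherwise. In [8], $\Lambda$ is replaced by $h_\lambda(z)=\min\{\sqrt\lambda|z|,1\}$, which is in turn approached by a family $g_\lambda(z;\rho)$. We fix any $\lambda>0$.

**Assumption 2.1.** The loss $f\ge0$ is convex and twice continuously differentiable. The starting point $a$ minimizes $f$, and $|a_1|,\dots,|a_n|$ are distinct and nonzero.

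Call a penalty $G:\mathbb R^n\to\mathbb R$ *admissible* if it is Lipschitz, bounded below and weakly convex, i.e., $G+\frac\omega2\|\cdot\|^2$ is convex for some $\omega$. Call it *symmetric* if permutations and sign changes of the coordinates leave it unchanged. The penalty $\mu\sum_i g(x_i)$ has both properties when $g$ is the absolute value, SCAD, MCP, or any member of the families in [7] [8].

A *stage* with an admissible penalty $G$ follows the steepest descent trajectory

$$\dot x\in-\nabla f(x)-\partial G(x),\tag{2.2}$$

which exists and is unique for all $t\ge0$ [23]. The stage may stop at any finite time or at any cluster point. It is *complete* if the trajectory converges and the stage stops at the limit. A *graduation* is a finite or infinite sequence of stages, each starting where the previous one stopped. It *reaches* the points in the closure of the union of its trajectories. No relation between successive penalties is required.

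The hyperplanes $x_i=0$ and $x_i=\pm x_j$ will be called *walls*. They cut $\mathbb R^n$ into $2^nn!$ closed cones, called *chambers*, one for each choice of the signs and of the ranking of the magnitudes. Suppose that chambers $C$ and $C'$ share a facet, with unit normal $\nu$ pointing from $C$ to $C'$. We draw an arc

$$C\to C'\quad\text{if}\quad\langle\nabla f(y),\nu\rangle<0\ \text{ for some }y\in C\cap C'.\tag{2.3}$$

Let $\Omega$ be the union of the chamber containing $a$ and all chambers accessible from it along arcs. This closed cone depends only on $f$ and $a$.

**Lemma 2.1.** *Suppose Assumption 2.1 holds and $G$ is admissible and symmetric. A trajectory of (2.2) that starts in $\Omega$ stays in $\Omega$.*

**Proof.** First let $G$ be smooth and put $F=-\nabla(f+G)$. Reflection in a wall preserves $G$, so $\nabla G$ is tangent to every wall. No arc leaves $\Omega$. Hence, on each facet of $\partial\Omega$ with outward normal $\nu$,

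$$\langle F,\nu\rangle=-\langle\nabla f,\nu\rangle\le0.$$

Let $\varphi_0$ be a continuous probability density with compact support in the interior of $\Omega$, and let $\varphi_t$ be its image under the $C^1$ flow of $F$. For smooth $\psi$ we have $\frac d{dt}\int\psi\varphi_t=\int\langle\nabla\psi,F\rangle\varphi_t$. Integrate in time and let $\psi$ run through mollifications of the indicator of $\Omega$. The Gauss–Green formula gives

$$\int_\Omega\varphi_t=1-\int_0^t\!\int_{\partial\Omega}\langle F,\nu\rangle\,\varphi_s\,dS\,ds\ge1.$$

Since $\varphi_0$ is arbitrary, almost every point of $\Omega$ is still in $\Omega$ at time $t$. The flow is continuous and $\Omega$ is the closure of its interior, so this holds for every point.

For general $G$, convolution with a radial mollifier gives a smooth symmetric admissible $\tilde G$, with the same $\omega$ and with $|G-\tilde G|\le\delta$. Let $x(t)$ and $\tilde x(t)$ be the two trajectories from a common point of $\Omega$. Adding the subgradient inequalities for $f+G$ at $x$ and for $f+\tilde G$ at $\tilde x$ yields

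$$\frac d{dt}\,\frac12\|x-\tilde x\|^2\le2\delta+\omega\|x-\tilde x\|^2.$$

By Gronwall's inequality, $\tilde x(t)\to x(t)$ as $\delta\to0$. Thus $x(t)\in\Omega$. □

For the converse, small perturbations of $h_\lambda$ suffice. An *$\varepsilon$-ripple* is a continuous piecewise quadratic function $g$ with $\|g-h_\lambda\|_\infty\le\varepsilon$ that equals $1$ for large $|z|$ and is continuously differentiable except at finitely many convex corners. It need not be monotone in $|z|$. A separable penalty made of ripples is admissible.

We shall specify $\mu g$ only on finitely many disjoint closed intervals, as a convex piecewise linear function up to an additive constant on each. If the slopes obey a fixed bound and the intervals are short enough, the specification extends to an $\varepsilon$-ripple. Indeed, we can match $h_\lambda$ at the midpoint of each interval and fill the gaps with quadratic splines close to $h_\lambda$. An even specification has an even extension.

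A *well* at $u$ is the function $M|z-u|$ on an interval around $u$, where $M$ exceeds all $|\partial_if|$ in the bounded region under consideration. A coordinate in this interval arrives at $u$ in finite time and stays there.

**Lemma 2.2.** *Fix $\varepsilon>0$. Write $x\leadsto y$ if $x$ is carried to $y$ by finitely many complete stages with penalties $\mu\sum_ig(x_i)$, each $g$ being an even $\varepsilon$-ripple.*

*(a) If $x$ is interior to a chamber $C$ and $y\in C$, then $x\leadsto y$.*

*(b) If $C\to C'$, then $x\leadsto x'$ for some interior points $x\in C$ and $x'\in C'$.*

**Proof.** (a) Given $y$, place wells of a small radius $\delta$ at the distinct numbers among $\pm y_1,\dots,\pm y_n$. One stage carries every $x$ with $\|x-y\|_\infty<\delta$ to $y$. The radius can be chosen uniformly for $y$ in a compact subset of the interior of $C$. Hence finitely many steps along a segment join any two interior points, and one more step reaches any boundary point.

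(b) After changing signs, $C$ lies in the nonnegative orthant. By continuity, the point $y$ in (2.3) can be taken in the relative interior of the facet, so it lies on only one wall.

Suppose the wall is $x_i=x_j$, with $x_i\ge x_j$ on $C$. Then $\partial_jf(y)<\partial_if(y)$, so there is a number $\sigma$ with

$$\partial_jf+\sigma<0<\partial_if+\sigma\quad\text{near }y.$$

Take $M>|\sigma|$. Give $\mu g$ slope $\sigma$ on $[y_i-\delta,y_i+\delta]$, slope $-M$ just to the left and slope $M$ just to the right. Hold the other coordinates in wells, and reflect the specification to make it even. For small $\delta$, the stage carries $y+\delta(e_i-e_j)$ to $y-\delta(e_i-e_j)$.

If the wall is $x_i=0$, then $\partial_if(y)>0$. The same construction with slope $0$ on $[-\delta,\delta]$ carries $y+\delta e_i$ to $y-\delta e_i$. □

**Theorem 2.1.** *Suppose Assumption 2.1 holds. A point is reached from $a$ by a graduation with symmetric admissible penalties if and only if it lies in $\Omega$. For every $\varepsilon>0$, each point of $\Omega$ is the end point of a finite graduation of the separable form in Lemma 2.2.*

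**Proof.** Necessity follows from Lemma 2.1, since $\Omega$ is closed. For sufficiency, apply the two parts of Lemma 2.2 alternately along a path of arcs. □

Thus nonseparable penalties add nothing to the reachable set. The designer controls the magnitudes freely, while the loss decides which changes of sign and rank are possible.

## 3. The Best Graduation in Hindsight

For a strongly convex loss satisfying Assumption 2.1, Theorem 2.1 shows that the best symmetric graduation has approximation factor

$$R(f,\mu)=\frac{\min_{x\in\Omega}p(x)}{\min_{x\in\mathbb R^n}p(x)}.$$

Both minima are attained and positive. In this section a *least squares loss* is $f(x)=\frac12\|Ax-b\|^2$ with $A$ of full column rank. We write $Q=A^TA$ and $\beta=A^Tb$, so that $\nabla f(x)=Qx-\beta$. Every pair $(Q,\beta)$ with $Q$ positive definite arises in this way with $\min f=0$.

We first show that a graduation can always remove one variable without doing worse than the best one-variable fit.

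**Lemma 3.1.** *Let $n\ge2$, let $f$ be a least squares loss satisfying Assumption 2.1, and let $x^*$ have one nonzero component. Then some $y\in\Omega$ has a zero component and satisfies $f(y)\le f(x^*)$.*

**Proof.** After changing signs, $a>0$. Put $\Omega_+=\{x\in\Omega:x\ge0\}$ and suppose the conclusion is false. Since $f$ is coercive, there is $t>f(x^*)$ such that the compact set $W=\{x\in\Omega_+:f(x)\le t\}$ lies in the open positive orthant. It contains $a$, and $f(a)<t$.

Let $S(x)=\sum_{i<j}x_ix_j$. The function $(t-f)/S$ attains a maximum $\rho>0$ on $W$, at a point $z$. The quadratic $q=f+\rho S$ then satisfies

$$q\ge t\ \text{ on }\Omega_+,\qquad q(z)=t,\qquad q(x^*)=f(x^*)<t.\tag{3.1}$$

Choose a smooth even function $\chi$ with compact support that equals the identity near every $z_i$. The penalty $\rho\sum_{i<j}\chi(x_i)\chi(x_j)$ is symmetric and admissible, and it equals $\rho S$ on a ball $U$ around $z$ in the positive orthant. By Lemma 2.1, a trajectory of $\dot x=-\nabla q$ starting in $\Omega\cap U$ satisfies $q\ge t$ until it leaves $U$.

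Starting at $z$ shows that $\nabla q(z)=0$. By (3.1), the Hessian $H$ of $q$ therefore has a negative eigenvalue. Take a chamber $C\subset\Omega$ containing $z$. Choose $w$, not orthogonal to the corresponding eigenvector, with $z+w\in C$. For $0<\theta\le1$, the trajectory from $z+\theta w\in C$ is $z+\theta e^{-sH}w$, and along it

$$q=t+\tfrac12\theta^2\,w^THe^{-2sH}w.$$

The last term is negative at some time $s$ independent of $\theta$. For small $\theta$ the trajectory stays in $U$ until that time, a contradiction. □

For the lower bounds, write $n=k+s$ with $k,s\ge1$ and consider

$$K=\{x:\ x_i\ge0\ \text{ and }\ x_i\ge x_j\ \text{ whenever }i\le k<j\}.$$

This convex cone is a union of chambers. It is generated by the all-ones vector $\mathbf 1$, the vectors $e_i$ with $i\le k$, and the vectors $-e_j$ with $j>k$. To see this, subtract $(\min_{i\le k}x_i)\mathbf 1$ from $x$.

Call a least squares loss *trapped* if, for some $c>0$,

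$$\beta\in\operatorname{int}K\quad\text{and}\quad(cI-Q)r\in K\ \text{ for every generator }r.\tag{3.2}$$

Call it *strictly trapped* if all the vectors $(cI-Q)r$ are interior to $K$. The latter is an open condition on $(A,b)$.

**Lemma 3.2.** *If a trapped loss satisfies Assumption 2.1, then $\Omega\subset K$.*

**Proof.** For $x\in K$ and $0<\eta\le1/c$,

$$x-\eta\nabla f(x)=(1-\eta c)x+\eta\big((cI-Q)x+\beta\big)\in\operatorname{int}K.\tag{3.3}$$

Gradient descent from the origin with a small step converges to $a$, so $a\in K$. Hence the chamber of $a$ lies in $K$. By (3.3), $-\nabla f$ points into $K$ on its boundary, so no arc leaves $K$. □

We now construct trapped losses. Let either $s=1$ and $n\ge2$, or $s=2$ and $n\ge5$. Fix $\kappa>1$ and put

$$v=\Big(\underbrace{-\tfrac1k,\dots,-\tfrac1k}_{k},\underbrace{\tfrac1s,\dots,\tfrac1s}_{s}\Big),\qquad v_\theta=\frac{v-\theta\mathbf 1}{\|v-\theta\mathbf 1\|},\qquad w=e_{n-1}-e_n.$$

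For small $\theta\ge0$ define

$$Q_\theta=I-(1-\kappa^{-1})v_\theta v_\theta^T+\alpha_\theta ww^T,\qquad\beta_\theta=\mathbf 1+\theta\sum_{i\le k}e_i.\tag{3.4}$$

If $s=1$, take $\alpha_\theta=0$, so that $Q_\theta$ has condition number $\kappa$. If $s=2$, take $\alpha_\theta=(1-\kappa^{-1})\big((v_\theta)_n^2-(v_\theta)_1^2\big)>0$, so that all diagonal entries of $Q_\theta$ are equal. Let $f_\theta$ be the corresponding loss with minimum $0$. Since $Q_0\mathbf 1=\mathbf 1$, we have $f_0(x)=\frac12(x-\mathbf 1)^TQ_0(x-\mathbf 1)$.

**Lemma 3.3.** *For small $\theta>0$, the loss $f_\theta$ is strictly trapped. The objective $p_0$ with loss $f_0$ and $\mu=\frac12$ satisfies*

$$\min_K2p_0\ge k,\qquad\min_{\mathbb R^n}2p_0\le s+\frac{kn}{s\kappa}.\tag{3.5}$$

**Proof.** With $c=1+\alpha_\theta$,

$$(cI-Q_\theta)r=\alpha_\theta(I-ww^T)r+(1-\kappa^{-1})\langle v_\theta,r\rangle v_\theta.$$

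When $s=2$, the matrix $I-ww^T$ exchanges the last two coordinates, so the first term is in $K$. For small $\theta>0$ we have $-v_\theta\in\operatorname{int}K$ and $\langle v_\theta,r\rangle<0$ for every generator. Thus the second term is interior to $K$, as is $\beta_\theta$.

Let $x\in K$, and let $Z$ be the set of indices $i\le k$ with $x_i=0$. Put $t=|Z|$. If $t=0$, then $2p_0(x)\ge k$. Otherwise $x_j\le0$ for all $j>k$. The vector $u=\sum_{i\in Z}e_i+\frac tk\sum_{j>k}e_j$ is orthogonal to $v$, and

$$\langle u,\mathbf 1-x\rangle\ge t+\frac{ts}k\ge\|u\|^2\ge t.$$

Since $Q_0$ dominates the orthogonal projection onto $v^\perp$,

$$2f_0(x)\ge\frac{\langle u,\mathbf 1-x\rangle^2}{\|u\|^2}\ge t.$$

Hence $2p_0(x)\ge t+(k-t)=k$.

Finally, $x^\circ=\mathbf 1+kv$ has $s$ nonzero components, and $2f_0(x^\circ)=k^2\|v\|^2/\kappa=kn/(s\kappa)$. □

An arbitrarily small change of $\beta_\theta$ makes Assumption 2.1 hold. Moreover, $\min_Kp$ and $\min p$ depend continuously on $(A,b)$, because the minimizers stay locally bounded. Consequently the bounds (3.5) hold, up to an arbitrarily small error, on open sets of problems with $\Omega\subset K$.

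**Theorem 3.1.** *Let $n\ge2$. The supremum of $R(f,\mu)$ over $\mu>0$ and losses satisfying Assumption 2.1 is*

*(a) exactly $n-1$ for full rank least squares losses;*

*(b) between $n/2-1$ and $n/2$ for full rank least squares losses whose columns have equal norm;*

*(c) exactly $n$ for strongly convex losses.*

**Proof.** We begin with the upper bounds. Let $x^*$ be a global minimizer with $d$ nonzero components. If $d=0$, then $R=1$, since $0\in\Omega$. Otherwise

$$p(a)\le f(x^*)+n\mu\le\frac nd\,p(x^*).$$

This proves the bound in (c), and those in (a) and (b) when $d\ge2$.

Let $d=1$. In case (a), Lemma 3.1 gives $y\in\Omega$ with

$$p(y)\le f(x^*)+(n-1)\mu\le(n-1)p(x^*).$$

In case (b), apply Lemma 2.1 with $G=0$ to the trajectory $t\beta+O(t^2)$ from the origin. As $\Omega$ is a closed cone, some chamber of $\Omega$ contains $\beta$. This chamber contains the ray through $\beta_je_j$ for an index $j$ maximizing $|\beta_j|$. With equal column norms, this ray carries a best one-variable fit, so $R=1$.

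For the lower bounds in (a) and (b), Lemmas 3.2 and 3.3 show that the supremum is at least

$$\frac{k}{s+kn/(s\kappa)}.$$

Let $\kappa\to\infty$, with $s=1$ and $s=2$ respectively. The lower bound in (b) is trivial when $n\le4$.

For (c), take $s=1$ and $\mu=\frac12$. Choose $a\in\operatorname{int}K$ near $\mathbf 1$ with distinct components, and put

$$f(x)=\tfrac12\|x-a\|^2-\phi(\langle v_0,x\rangle),$$

where $\phi$ is $C^2$, vanishes on $(-\infty,0]$, and satisfies $0\le\phi''\le1-\kappa^{-1}$. This loss is strongly convex. On $K$ we have $\langle v_0,x\rangle\le0$, so $f(x)=\frac12\|x-a\|^2$ and $\nabla f(x)=x-a$ there. Hence $a$ minimizes $f$, no arc leaves $K$, and

$$\min_\Omega2p\ge\sum_i\min\{1,a_i^2\}.$$

Let $a\to\mathbf 1$ and $\phi(t)\to\frac12(1-\kappa^{-1})\max\{t,0\}^2$. The right side tends to $n$, while $2p(x^\circ)\to1+kn/\kappa$. Now let $\kappa\to\infty$. □

In particular, for two-variable least squares a successful graduation always exists under Assumption 2.1. For large $n$, the worst case of the best graduation barely improves on the factor $n$ obtained by returning the better of $a$ and $0$. Our large factors use ill-conditioned matrices, but failure itself does not require them.

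**Theorem 3.2.** *Let $n\ge3$, $\kappa>1$ and $\mu=\frac12$. There is an open set of least squares problems, containing one in which $Q$ has condition number $\kappa$, on which no graduation from $a$ with symmetric admissible penalties reaches a global minimizer of (2.1).*

**Proof.** Take $s=1$ and $V=kv=(-1,\dots,-1,k)$. Then $Q_0^{-1}=I+\tau VV^T$ with $\tau=(\kappa-1)/\|V\|^2>0$. For an index set $Z$, the Sherman–Morrison formula gives

$$\min_{x_Z=0}2f_0(x)=\mathbf 1^T\big((Q_0^{-1})_{ZZ}\big)^{-1}\mathbf 1=|Z|-\tau\gamma(Z),\qquad\gamma(Z)=\frac{\big(\sum_{i\in Z}V_i\big)^2}{1+\tau\sum_{i\in Z}V_i^2}.$$

Adding the penalty $n-|Z|$ shows that the zero set of a global minimizer of $p_0$ maximizes $\gamma$.

If $n\notin Z$, then $\gamma(Z)=|Z|^2/(1+\tau|Z|)$, which increases strictly with $|Z|$. If $n\in Z$, then

$$\gamma(Z)\le\frac{k^2}{1+\tau k^2}<\frac{k^2}{1+\tau k},$$

because $k\ge2$. Thus the only maximizer is $Z=\{1,\dots,k\}$, and the only global minimizer is $e_n/(Q_0)_{nn}\notin K$.

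It follows that $\min_Kp_0>\min p_0$. This inequality persists for nearby problems, among which those that are strictly trapped and satisfy Assumption 2.1 form the required open set. Lemma 3.2 and Theorem 2.1 complete the proof. □

The next result shows that these examples do not depend on continuous time or on the regularity of the penalty.

**Theorem 3.3.** *Let $f$ be a trapped loss. There is $r_0>0$ such that the following hold for every symmetric lower semicontinuous $G:\mathbb R^n\to\mathbb R$ that is bounded below.*

*(a) Every proximal gradient step for $f+G$ from a point of $K$, with step size at most $1/c$, ends in $K$.*

*(b) Every minimizer of $f+G$ over a closed ball with center in $K$ and radius at most $r_0$ lies in $K$.*

*(c) The function $f+G$ has a local minimizer in $K$.*

*The same statements hold under the constraint $x\ge0$.*

**Proof.** Choose $r_0$ so that $r_0\|cI-Q\|<\langle\beta,\nu\rangle$ for every inward unit normal $\nu$ in the definition of $K$. If $y\notin K$, then $\langle y,\nu\rangle<0$ for one of these normals. Let $y'$ be the reflection of $y$ in $\nu^\perp$, so that $G(y')=G(y)$.

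(a) A step from $x\in K$ minimizes $G(y)+\|y-\bar x\|^2/(2\eta)$, where $\bar x=x-\eta\nabla f(x)$. By (3.3), $\bar x$ is interior to $K$. Thus $y'$ is strictly closer to $\bar x$ than $y$ is, and $y$ is not a minimizer.

(b) If $y$ is in a ball with center $x\in K$, then so are $y'$ and $z=(y+y')/2$. Since $\langle z,\nu\rangle=0$ and $(cI-Q)x\in K$,

$$-\langle\nabla f(z),\nu\rangle=\langle\beta+(cI-Q)z,\nu\rangle\ge\langle\beta,\nu\rangle-r_0\|cI-Q\|>0.$$

As $f$ is quadratic, $f(y')-f(y)=\langle\nabla f(z),y'-y\rangle<0$. Again $y$ is not a minimizer.

(c) By (b), a minimizer over $K$ is also a minimizer over the ball of radius $r_0$ around it.

Under the constraint $x\ge0$, only the inequalities $x_i\ge x_j$ can be violated, and their reflections preserve the constraint. □

The penalty may be changed after every step in (a) or (b). Part (a) includes iterative hard thresholding, and (b) is the local descent method analyzed in [13]. The better points outside $K$ in our examples are nonnegative, so the gaps persist in the nonnegative formulation used for the experiments in [8].

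## 4. Graduation without Symmetry

We now allow each coordinate its own ripple, not necessarily even. Knowledge of the data then becomes unnecessary. Fix a box $X=[-D,D]^n$ and a number $B>0$. Let $\mathcal F$ be the class of nonnegative convex $C^2$ losses with

$$|\partial_if|\le B,\qquad|\partial_i^2f|\le B\qquad\text{on }X,\quad i=1,\dots,n.$$

The plan is to make short lists of stages compare the loss at neighboring grid points, and to arrange these comparisons into one annealing schedule that serves all of $\mathcal F$.

**Lemma 4.1.** *Fix a connected graph with $N$ vertices, a set of $L$ letters with nonnegative costs, and $\eta>0$. A system consists of a function $E$ on the vertices and, for each letter, a map sending every vertex to itself or to a neighbor. Consider all systems in which, for any neighbors $x,y$, some letter sends $x$ to $y$, and the least cost $c(x,y)$ of such a letter satisfies*

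$$\big|c(x,y)-\max\{E(y)-E(x),0\}\big|\le\eta.\tag{4.1}$$

*There is one word that, in each of these systems, sends every vertex to a vertex where $E\le\min E+2N\eta$.*

**Proof.** Let $0<t<1$. At each step, choose a letter of cost $c$ with probability $t^c/(2L)$, and otherwise do nothing. In each system this defines an irreducible aperiodic Markov chain with

$$\frac{t^{c(x,y)}}{2L}\le P(x,y)\le t^{c(x,y)}\quad\text{for neighbors }x,y.$$

By the Markov chain tree theorem [24], the stationary probability $\pi(x)$ is proportional to the sum, over spanning trees directed toward $x$, of the products of their transition probabilities. Moving the root from a minimizer $x^*$ of $E$ to $x$ reverses a path with at most $N-1$ edges. By (4.1), $c(y,z)-c(z,y)\ge E(z)-E(y)-2\eta$ on each edge. Therefore

$$\pi(x)\le(2L)^N\,t^{\,E(x)-E(x^*)-2(N-1)\eta}.$$

The chain depends only on the maps, for which there are finitely many choices, say $J$. For a given choice, call $x$ bad if $E(x)>\min E+2N\eta$ for some $E$ satisfying (4.1). Each bad vertex has $\pi(x)\le(2L)^Nt^{2\eta}$.

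Choose $t$ so that the bad vertices have total stationary probability below $1/(2JN)$ for every choice of maps. After sufficiently many steps, the probability of ending at a bad vertex is below $1/(JN)$ for every choice and every start. A union bound gives the required word. □

Let $Y=Y_1\times\dots\times Y_n\subset X$ be a finite grid, and let $u<u'$ be consecutive points of $Y_i$. For $x\in Y$, let $\Delta$ be the change in $f$ when the $i$th coordinate goes from $u$ to $u'$ with the others fixed. An *$\eta$-comparison with threshold $\tau$* is a finite list of complete stages whose penalties do not depend on $f$ and which acts as follows for every $f\in\mathcal F$:

- It fixes the points of $Y$ with $x_i\notin\{u,u'\}$.
- At the other points of $Y$ it changes only $x_i$, which ends in $\{u,u'\}$.
- It ends at $u'$ if $\Delta<\tau-\eta$, and at $u$ if $\Delta>\tau+\eta$.

Comparisons supply the letters of Lemma 4.1 for any $E=f+\sum_i\psi_i(x_i)$ with fixed $\psi_i$. For each consecutive pair and each $\sigma\in\eta\mathbb Z$, use the threshold $\sigma-\psi_i(u')+\psi_i(u)$ and assign the cost $|\sigma|$. Write $\Delta_E$ for the change in $E$ from $u$ to $u'$. A letter that moves $u$ to $u'$ has $\sigma\ge\Delta_E-\eta$, and every letter with $\sigma>\Delta_E+\eta$ makes this move. The reverse move is analogous. Thus (4.1) holds with $2\eta$ in place of $\eta$. Finitely many $\sigma$ suffice, since $\Delta_E$ is bounded over $\mathcal F$. The resulting word minimizes $E$ to within

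$$4N\eta.\tag{4.2}$$

**Lemma 4.2.** *For every grid, consecutive pair and threshold, and all $\eta,\varepsilon>0$, there is an $\eta$-comparison whose penalties have the form $\mu\sum_jg_j(x_j)$ with $\varepsilon$-ripples $g_j$.*

**Proof.** Let $\delta=u'-u$. Refine $Y_i$ by dividing $[u,u']$ into $m$ intervals of length $d=\delta/m$. We first build a $Bd^2$-comparison on the refined grid for each such interval $[y,y+d]$ and any threshold $\tau'$. Put narrow wells of slope $M=B+2$ at all grid values of all coordinates, except at $y$ and $y+d$ in coordinate $i$. There we use three stages.

1) Give the penalty slope $-\tau'/d$, clipped to $[-B-1,B+1]$, on $[y,y+d]$. Give it slope $-M$ just to the left and $M$ just to the right.

2) Use wells at $y$ and $y+d$ that cover $[y,y+d]$ except for the gap $(y+\frac15d,\,y+\frac25d)$.

3) Do the same with the gap $(y+\frac35d,\,y+\frac45d)$.

Only $x_i$ moves, and it stays in $[y,y+d]$. Each trajectory is therefore monotone and converges. After stage 2 the coordinate is at an end point or in the first gap, so after stage 3 it is at an end point. Both stages fix the end points.

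On this interval $\partial_if$ differs from $\Delta/d$ by at most $Bd$. If $\Delta<\tau'-Bd^2$, the objective of stage 1 has negative slope throughout, and the coordinate ends at $y+d$. If $\Delta>\tau'+Bd^2$, it ends at $y$. Clipping does not change these signs, since $|\partial_if|\le B$. For small $d$, all the penalties can be made of $\varepsilon$-ripples.

Now apply Lemma 4.1 to the path of $m+1$ points in $[u,u']$. The systems are indexed by $f$ and by the values of the other coordinates. For the desired threshold $\tau$, take $\psi_i(u)=0$, $\psi_i(u')=-\tau$, and $\psi_i=B\delta+1$ at the interior points. These interior points have $E\ge E(u)+1$. By (4.2), the resulting word minimizes $E$ along the path to within

$$4(m+1)Bd^2\le8B\delta d.$$

When $8B\delta d<\min\{1,\eta\}$, this word is the required $\eta$-comparison. □

**Theorem 4.1.** *Given $n,\mu,\lambda,D,B$ and $\varepsilon>0$, there is a finite list of penalties $\mu\sum_ig_{k,i}(x_i)$, with every $g_{k,i}$ an $\varepsilon$-ripple, that has the following property. For every $f\in\mathcal F$, all stages of the graduation started at the origin can be run to convergence, and its end point $\hat x$ then satisfies*

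$$p(\hat x)\le\min_{x\in X}p(x)+\varepsilon.$$

**Proof.** Take a uniform grid of $X$ that contains the origin and has spacing $\delta\le\varepsilon/(2nB)$. Rounding to the grid preserves zero components and changes $f$ by at most $nB\delta$. Hence the minimum of $p$ on the grid is at most $\min_Xp+\varepsilon/2$.

Let $N$ be the number of grid points and put $\eta=\varepsilon/(8N)$. Apply Lemma 4.1 with the comparisons of Lemma 4.2 and $\psi_i=\mu\Lambda$. By (4.2), the resulting word minimizes $p$ on the grid to within $\varepsilon/2$. □

A preliminary stage with penalty $(B+1)\|x\|_1$ takes any point of $X$ to the origin. Theorem 4.1 is an existence result. We give no useful bound on the length of the list, and it is not proposed as a practical method.

## 5. A Worked Example

The obstruction can be checked by hand in three variables. Let $\mu=14$, $\min f=0$, and

$$Q=\begin{pmatrix}6&-1&2\\-1&6&2\\2&2&3\end{pmatrix},\qquad\beta=\begin{pmatrix}12\\11\\10\end{pmatrix}.$$

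The eigenvalues of $Q$ are $7,7,1$, and $a=(15/7,\,2,\,4/7)$. Condition (3.2) holds with $k=2$ and $c=7$.

Suppose $x_3$ rises to meet the smaller of the other two coordinates. A differentiable symmetric penalty exerts equal forces on the tied coordinates, so it cancels from their relative velocity:

$$\dot x_1-\dot x_3=3(x_2-x_3)+2>0\quad\text{when }x_1=x_3\le x_2,$$

$$\dot x_2-\dot x_3=3(x_1-x_3)+1>0\quad\text{when }x_2=x_3\le x_1.$$

Thus $x_3$ never overtakes either of them. Likewise $\dot x_1-\dot x_2=1$ when $x_1=x_2$, so $x_1\ge x_2$ throughout $\Omega$.

**Table 1** lists the least squares fit on each support. The four reachable fits lie in the chamber of $a$. The global minimizer uses only the third variable. One step of forward selection finds it, but no symmetric graduation from $a$ or from the origin does.

**Table 1.** The eight local minimizers of (2.1) in the example, with values rounded to two decimals.

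| Support | Fit | $f$ | $p$ | In $\Omega$ |
|---|---|---|---|---|
| $\emptyset$ | $(0,0,0)$ | 26.71 | 26.71 | yes |
| $\{1\}$ | $(2,0,0)$ | 14.71 | 28.71 | yes |
| $\{2\}$ | $(0,11/6,0)$ | 16.63 | 30.63 | no |
| $\{3\}$ | $(0,0,10/3)$ | 10.05 | **24.05** | no |
| $\{1,2\}$ | $(83/35,78/35,0)$ | 0.23 | 28.23 | yes |
| $\{1,3\}$ | $(8/7,0,18/7)$ | 7.00 | 35.00 | no |
| $\{2,3\}$ | $(0,13/14,19/7)$ | 8.04 | 36.04 | no |
| $\{1,2,3\}$ | $(15/7,2,4/7)$ | 0 | 42.00 | yes |

## 6. Concluding Remarks

A symmetric penalty cannot distinguish two coordinates of equal magnitude. Under Assumption 2.1, this is the only restriction on graduation by steepest descent with symmetric admissible penalties. It is enough to defeat every such family on open sets of least squares problems with three or more variables, and it leaves a worst-case factor of exactly $n-1$ for full rank least squares. Without symmetry, a single family serves all convex losses with given derivative bounds, to a prescribed accuracy on a given box.

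The negative results are worst-case statements, and the open sets may be small. They cover steepest descent and the two discrete methods of Theorem 3.3. They do not cover solvers that take long or rescaled steps, such as the interior trust region method used in [8]. The positive results use penalties that are not monotone in the magnitude, and we have not determined the reachable set when monotonicity is required.

Two further questions remain. One is the exact constant for columns of equal norm. The other is whether $\Omega$ usually contains a global minimizer for random designs, or for generic designs with fewer observations than variables. By Theorem 2.1, both depend only on the graph (2.3).
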